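\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\FA}{\mathsf{FA}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title{A Short Proof of Non-obvious Manipulability\\ for Friends Appreciation Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Hedonic Games with Friends Appreciation ($\FA$) preferences, where each of $n$ agents values a friend at $1$ and an enemy at $-1/n$. Flammini, Fomenko, and Varricchio proved that returning a welfare-maximizing partition with the fewest coalitions is non-obviously manipulable (NOM). We give a short proof of this theorem, based on two counting inequalities.

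The proof needs only two properties of the outcome, and both can be enforced in polynomial time without losing welfare. Hence, every deterministic approximation algorithm for these games yields a NOM mechanism with the same guarantee. With a spanning-forest argument, this gives a deterministic polynomial-time NOM mechanism with approximation ratio $2$, improving on the previous $4+o(1)$. We also give a short proof that computing an optimum is NP-hard.
\end{abstract}

\section{Introduction}

Hedonic Games (HGs)~\cite{DG80} model the division of agents into coalitions when each agent cares only about who is in her own. Under \emph{friends appreciation} ($\FA$) preferences~\cite{DBHS06}, an agent first wants as many friends as possible, and then as few enemies as possible. A designer who seeks high social welfare has to ask the agents who their friends are, and they may lie. In fact, no strategyproof mechanism always returns an optimum~\cite{FKV22}.

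\emph{Non-obvious manipulability} (NOM)~\cite{TM20} is a weaker requirement: a lie should improve neither the best nor the worst case of an agent, taken over the reports of the others. Flammini, Fomenko, and Varricchio~\cite{FFV25} showed that, for $\FA$ preferences, NOM is compatible with optimality. They also proved that computing an optimum is NP-hard and, by a separate argument, that a polynomial-time NOM mechanism achieves ratio $4+o(1)$.

\paragraph{Our Contribution.}
We give a short proof of the optimality theorem of~\cite{FFV25}, for the same mechanism and every number of agents (Theorem~\ref{thm:opt}). Let $k=\floor{n/2}-1$. The proof matches two bounds: a truthful agent is never separated from more than $k$ of her friends, while, whatever she declares, the others can separate her from any chosen set of at most $k$ agents and keep her with everyone else. Each bound comes from one inequality.

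The argument applies to every mechanism whose outcome cannot be weakly improved by merging two coalitions and is at least as good as $n$ explicit partitions (Proposition~\ref{prop:nom}). Any algorithm can be adjusted to meet these conditions, so an approximation mechanism needs no incentive analysis of its own. We obtain a polynomial-time NOM mechanism with ratio $2$ (Theorem~\ref{thm:apx}). This strengthens the approximation guarantee of~\cite[Theorem~3]{FFV25} by means of a different mechanism; we do not reanalyze their local search. We also shorten the hardness proof (Theorem~\ref{thm:hard}). The only external result we use is the NP-hardness of correlation clustering, and only for Theorem~\ref{thm:hard}.

\paragraph{Related Work.}
The closest work is~\cite{FFV25}, which contains the only earlier proof of Theorem~\ref{thm:opt} that we know. We take from it the threshold $k$, the profiles that force the best and worst cases (its \emph{octopus graphs}), and the idea of testing an outcome against merges. The simplification lies in how these are used.

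To bound the truthful worst case, \cite{FFV25} transforms the instance into a generalized octopus graph, shows that optimality survives the transformation, and excludes a quadratic inequality through its discriminant and the parity of $n$. Our Lemma~\ref{lem:merge} sums the merge inequalities in the given instance, so none of these steps is needed. To solve octopus graphs, \cite{FFV25} proves a structural lemma on almost isolated cliques and then compares three families of partitions. Our Lemma~\ref{lem:clique} bounds all partitions at once. The final case distinction on the number of enemies also disappears.

Ferraioli, Fomenko, and Varricchio~\cite{FeFV25} study NOM in additively separable and fractional HGs with arbitrary, bounded, or three-valued scores. As they observe, NOM need not survive a restriction of the score domain, so results for those domains do not directly give Theorem~\ref{thm:opt}. Making an arbitrary algorithm NOM by controlling its behavior on special profiles is an idea used by Psomas and Verma~\cite{PV22} in fair division; see also~\cite{KSTV25} for budget-feasible mechanisms.

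Our approximation algorithm uses the partition into weakly connected components, which is the strategyproof $n$-approximation of~\cite{FKV22}, and a standard dynamic program for partitioning trees, in the style of Lukes~\cite{Luk74}. For the egalitarian welfare, Elkind, Flammini, and Varricchio~\cite{EFV25} randomize between the component partition and a finer one.

\section{Preliminaries}

\paragraph{Friends Appreciation preferences.}
Let $\N=\{1,\dots,n\}$ be the set of agents. We assume $n\ge2$, as one agent has only one possible outcome. Agent $i$ divides $\N\setminus\{i\}$ into friends $F_i$ and enemies $E_i$, and her utility for a coalition $C\ni i$ is
\[
u_i(C)=|C\cap F_i|-\frac{|C\cap E_i|}{n}\,.
\]
An \emph{outcome} is a partition $\pi$ of $\N$. We write $\pi(i)$ for the coalition containing $i$ and $u_i(\pi)$ for $u_i(\pi(i))$. The \emph{social welfare} is $\SW(\pi)=\sum_i u_i(\pi)$, and an \emph{optimum} is an outcome maximizing it.

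\paragraph{Mechanisms and Non-obvious Manipulability.}
Each agent $j$ declares a set of friends $D_j\subseteq\N\setminus\{j\}$. A deterministic \emph{mechanism} $\M$ maps the profile $\dd=(D_1,\dots,D_n)$ to an outcome. Welfare and optimality always refer to the declared profile, whereas an agent who considers lying evaluates outcomes by her true utility. A mechanism is a \emph{$\rho$-approximation} if, on every profile, its welfare is at least $1/\rho$ times the optimal one. We write $\dd_{-i}$ for the declarations of the agents other than $i$.

\begin{definition}[Non-obvious Manipulability~\cite{TM20}]
A mechanism $\M$ is NOM if, for every agent $i$, true set of friends $F_i$, and declaration $D_i$,
\begin{align*}
\textbf{Condition 1:}\quad&\max_{\dd_{-i}}u_i(\M(F_i,\dd_{-i}))\ \ge\ \max_{\dd_{-i}}u_i(\M(D_i,\dd_{-i}))\,,\\
\textbf{Condition 2:}\quad&\min_{\dd_{-i}}u_i(\M(F_i,\dd_{-i}))\ \ge\ \min_{\dd_{-i}}u_i(\M(D_i,\dd_{-i}))\,.
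\end{align*}
\end{definition}

\paragraph{Graph Representation.}
The \emph{friendship graph} of a profile has an arc from $j$ to each member of $D_j$. We work with the scaled welfare $W=n\cdot\SW$. Give an unordered pair of agents the \emph{weight} $-2$, $n-1$, or $2n$, according to whether it is joined by zero, one, or two arcs. Then $W(\pi)$ is the total weight of the pairs lying within coalitions of $\pi$. In particular, if two coalitions $C$ and $T$ are joined by $a$ arcs, counting both directions, merging them changes $W$ by
\begin{equation}\label{eq:merge}
(n+1)\,a-2\,|C|\,|T|\,.
\end{equation}

\subsection{Two Counting Lemmas}

Throughout, $k=\floor{n/2}-1\ge0$. We call an outcome \emph{merge-stable} if merging any two of its coalitions strictly decreases the welfare. Such an outcome keeps every agent with all but at most $k$ of her declared friends.

\begin{lemma}\label{lem:merge}
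If $\pi$ is merge-stable, then $|D_i\setminus\pi(i)|\le k$ for every agent $i$.
\end{lemma}

\begin{proof}
Let $c=|\pi(i)|$; we may assume $c<n$. By~\eqref{eq:merge}, every other coalition $T$ satisfies $(n+1)|D_i\cap T|<2c|T|$. Summing over $T$,
\begin{equation}\label{eq:sum}
(n+1)\,|D_i\setminus\pi(i)|\ <\ 2c(n-c)\ \le\ 2\ceil{\frac n2}\floor{\frac n2}\ \le\ (n+1)\floor{\frac n2}\,.\qedhere
\end{equation}
\end{proof}

We next show how the other agents can dictate the coalition of $i$. For a non-empty $S\subseteq\N$, let $\sigma(S)$ be the outcome consisting of $S$ and singletons. Let $\dd^S$ be the profile in which every $j\in S$ declares $S\setminus\{j\}$ and every agent outside $S$ declares no friends.

\begin{lemma}\label{lem:clique}
Let $i\in S$, and let all agents other than $i$ declare as in $\dd^S$. Suppose that
\begin{itemize}
\item[(a)] $i$ also declares as in $\dd^S$, or
\item[(b)] $|\N\setminus S|\le k$, the declaration of $i$ being arbitrary.
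\end{itemize}
Then $\sigma(S)$ is an optimum, and $\pi(i)=S$ in every optimum $\pi$.
\end{lemma}

\begin{proof}
Every pair within $S$ weighs at least $n-1>0$. Every other pair weighs $-2$, except that a pair joining $i$ to a declared friend outside $S$ weighs $n-1$. In case (a) there are no such exceptions, so $\sigma(S)$ is the only outcome that counts all positive pairs and no negative one.

In case (b), take any outcome $\pi$ and set $q=|S\setminus\pi(i)|$ and $r=|\pi(i)\setminus S|$. Compared with $\sigma(S)$, the outcome $\pi$ loses the $q$ pairs joining $i$ to $S\setminus\pi(i)$. For each of the $r$ agents in $\pi(i)\setminus S$, it gains the $|S|-q$ pairs joining her to $S\cap\pi(i)$, which weigh at most $n+1-2(|S|-q)$ in total. Any further pair lost is positive, and any further pair gained is negative. Therefore,
\begin{align*}
W(\pi)-W(\sigma(S))&\le-q(n-1)+r\,(n+1-2|S|+2q)\\
&=-q\,(n-1-2r)-r\,(2|S|-n-1)\ \le\ -q-r\,,
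\end{align*}
where the last step uses $r\le n-|S|\le n/2-1$. Thus $\sigma(S)$ is an optimum, and every optimum has $q=r=0$.
\end{proof}

\section{An optimal mechanism that is NOM}

We start with the mechanism of~\cite{FFV25}.

\medskip
\noindent\textbf{Mechanism $\M_1$.} \emph{Among all optima, return any one having the fewest coalitions.}

\begin{theorem}[{\cite[Theorem~1]{FFV25}}]\label{thm:opt}
For $\FA$ preferences, $\M_1$ is NOM.
\end{theorem}

We prove the theorem in a more general form, which will also serve in Section~\ref{sec:apx}.

\begin{proposition}\label{prop:nom}
A mechanism $\M$ for $\FA$ preferences is NOM if, on every profile $\dd$,
\begin{itemize}
\item[(i)] $\M(\dd)$ is merge-stable, and
\item[(ii)] $W(\M(\dd))\ge W(\sigma(D_j\cup\{j\}))$ for every agent $j$.
\end{itemize}
\end{proposition}

\begin{proof}
In both cases of Lemma~\ref{lem:clique}, some agent $j$ has $D_j\cup\{j\}=S$. In case (a) take $j=i$, and in case (b), where $|S|\ge n-k\ge2$, take any $j\in S\setminus\{i\}$. By (ii) and the lemma, on these profiles $\M$ returns an optimum and hence assigns $i$ to $S$. Now fix an agent $i$ with true friends $F_i$.

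\emph{Condition 1.} By case (a) with $S=F_i\cup\{i\}$, truthful reporting can give $i$ all her friends and no enemy. No outcome is better for her.

\emph{Condition 2.} Choose $R\subseteq F_i$ of size $\min\{|F_i|,k\}$ and let $S=\N\setminus R$. If $i$ is truthful, then by (i) and Lemma~\ref{lem:merge} she always misses at most $|R|$ friends, so her utility is at least
\[
|F_i|-|R|-\frac{|E_i|}{n}=u_i(S)\,.
\]
By case (b), whatever $i$ declares, the declarations $\dd^S_{-i}$ assign her to $S$. So no declaration has a worst case above $u_i(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Property (ii) holds by optimality. Property (i) holds because a merge that does not decrease the welfare would produce an optimum with fewer coalitions.
\end{proof}

Property (i) enters the proof only through Lemma~\ref{lem:merge}. For an arbitrary optimum, the first inequality in~\eqref{eq:sum} holds weakly, and for even $n$ the last one is strict. Hence, for even $n$, every optimal mechanism is NOM. In general, however, the tie-breaking rule cannot be dropped.

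\begin{example}
Let $n=3$ and $F_1=\{2\}$. On the profile $(\{2\},\emptyset,\{1\})$, the outcome $\{\{1,3\},\{2\}\}$ is an optimum and gives agent $1$ utility $-1/3$. If she declares $\{2,3\}$ instead, both pairs containing her weigh at least $2$ and the third pair weighs at least $-2$. The grand coalition $\{\N\}$ is then an optimum whatever the others declare, and it gives her $2/3$. An optimal mechanism that makes these choices violates Condition~2.
\end{example}

\section{Hardness of computing an optimum}

We now show why $\M_1$ is unlikely to be implementable in polynomial time. The reduction in~\cite{FFV25} starts from \textsc{3-Partition} and uses two kinds of cliques. Starting from correlation clustering, one kind is enough.

\begin{theorem}[{\cite[Theorem~2]{FFV25}}]\label{thm:hard}
For $\FA$ preferences, computing an optimum is NP-hard, even if all friendships are mutual.
\end{theorem}

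We reduce from the following problem, which is NP-hard~\cite{BBC04}.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{\textsc{Correlation Clustering} problem}

\smallskip
\emph{Input:} An undirected graph $G=(V,E)$.

\smallskip
\emph{Task:} Find a partition $P$ of $V$ minimizing the number of edges between parts plus the number of non-adjacent pairs within parts.}}
\end{center}

The objective equals $|E|-\varphi(P)$, where $\varphi(P)$ is the number of edges within parts minus the number of non-adjacent pairs within parts. So the task is to maximize $\varphi$.

\paragraph{Reduction.}
Let $m=|V|$, $L=m+1$, and $n=2L^2-1$. For each $v\in V$, create a clique $K_v$ of $L$ mutual friends. For each edge $\{u,v\}\in E$, add one mutual friendship between a member of $K_u$ and a member of $K_v$. The remaining $n-mL$ agents are isolated in the friendship graph.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
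An isolated agent belongs only to negative pairs, so she is alone in every optimum. Moreover, no optimum splits a clique $K_v$. Otherwise, remove its members from their coalitions and make $K_v$ a new coalition. This gains at least $L-1=m$ pairs of weight $2n$ and no negative pair, while it loses at most $m-1$ positive pairs, each of weight $2n$.

An optimum is therefore obtained by grouping the cliques according to a partition $P$ of $V$. By~\eqref{eq:merge}, the pairs between $K_u$ and $K_v$ weigh $2(n+1)-2L^2=2L^2$ in total if $\{u,v\}\in E$, and $-2L^2$ otherwise. The outcome defined by any $P$ thus has $W=nmL(L-1)+2L^2\varphi(P)$, and an optimum gives a partition maximizing $\varphi$.
\end{proof}

\section{A 2-approximation mechanism}\label{sec:apx}

Both properties in Proposition~\ref{prop:nom} can be imposed on the output of any deterministic algorithm $\A$ that maps profiles to outcomes.

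\medskip
\noindent\textbf{Mechanism $\M_{\A}$.} \emph{Take an outcome of highest welfare among $\A(\dd)$ and the $n$ outcomes $\sigma(D_j\cup\{j\})$. While some two coalitions can be merged without decreasing the welfare, merge them. Resolve all choices by a fixed order.}

\medskip
At most $n-1$ merges occur. The final outcome satisfies (i) and (ii), and its welfare is at least that of $\A(\dd)$. Proposition~\ref{prop:nom} thus gives the following.

\begin{proposition}\label{prop:blackbox}
For $\FA$ preferences and every deterministic algorithm $\A$, the mechanism $\M_{\A}$ is NOM and satisfies $\SW(\M_{\A}(\dd))\ge\SW(\A(\dd))$ on every profile. It uses one call to $\A$ and polynomial additional time.
\end{proposition}

What remains is a purely algorithmic question.

\begin{theorem}\label{thm:apx}
For $\FA$ preferences, there is a deterministic polynomial-time NOM mechanism that is a $2$-approximation.
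\end{theorem}

To prove the theorem, we first solve a special case exactly. We say that a set of arcs is a \emph{forest} if it contains no two opposite arcs and has no cycle when directions are ignored.

\begin{lemma}\label{lem:forest}
If the arcs of the friendship graph form a forest, an optimum can be computed in polynomial time.
\end{lemma}

\begin{proof}
Splitting a disconnected coalition into its components removes only negative pairs. It therefore suffices to partition each tree of the forest into subtrees, with $n$ still denoting the total number of agents.

For a rooted tree $T$, let $g_T(s)$ be the largest value of $W$ over the partitions of $T$ into subtrees in which the coalition of the root has size $s$, or $-\infty$ if there is none. A single vertex has $g_T(1)=0$. Otherwise, delete an edge between the root and one of its children. This leaves a tree $T'$ with the same root and a tree $T''$ rooted at the child. The two roots are either in different coalitions, or in one coalition having $t$ members in $T''$, for some $t$. By~\eqref{eq:merge},
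\[
g_T(s)=\max\Big\{\,g_{T'}(s)+\max_t g_{T''}(t)\,,\ \max_{1\le t<s}\big[\,g_{T'}(s-t)+g_{T''}(t)+n+1-2t(s-t)\,\big]\Big\}\,.
\]
Each edge is deleted once, and each deletion costs $O(n^2)$ arithmetic operations. The optimal value for $T$ is $\max_s g_T(s)$, and a partition attaining it is recovered by backtracking.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Let $\kappa$ be the partition into the weakly connected components of the friendship graph, and let $B$ be a forest of arcs consisting of a spanning tree of each component. Write $W_B$ for the scaled welfare in the instance on $\N$ whose only arcs are those of $B$. Use Lemma~\ref{lem:forest} to compute an outcome $\tau$ maximizing $W_B$. The algorithm $\A$ returns the better of $\tau$ and $\kappa$ in the original instance.

For an outcome $\pi$, let $x(\pi)$ count the arcs outside $B$ that lie within coalitions of $\pi$. Then
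\[
W(\pi)=W_B(\pi)+(n+1)\,x(\pi)\,.
\]
Every arc lies within a component, so $x(\pi)\le x(\kappa)$. Also, a component $C$ contains $|C|-1$ arcs of $B$, so
\[
W_B(\kappa)=\sum_{C\in\kappa}(|C|-1)(n+1-|C|)\ \ge\ 0\,.
\]
Consequently, every outcome $\pi$ satisfies
\[
W(\pi)\ \le\ W_B(\tau)+(n+1)\,x(\kappa)\ \le\ W(\tau)+W(\kappa)\,.
\]
Hence $\A$ is a polynomial-time $2$-approximation, and by Proposition~\ref{prop:blackbox} the mechanism $\M_{\A}$ has all the required properties.
\end{proof}

\section{Conclusions}

For $\FA$ preferences, NOM follows from merge-stability together with a comparison against $n$ simple outcomes. This gives a short proof that an optimal NOM mechanism exists. It also shows that the ratios achievable by deterministic polynomial-time NOM mechanisms are exactly those achievable by deterministic polynomial-time algorithms. We do not know whether a constant ratio below $2$ is possible; by Proposition~\ref{prop:blackbox}, this can be studied without reference to incentives.

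\end{document}
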